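# Flow Fingerprinting Without Embedding: A $T^{2/3}$ Law for Invisible Tracing Through Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow fingerprinting links the inputs and outputs of an anonymity network by giving each flow an identifier that can be read at both ends. We consider independent Poisson flows of equal rate that cross parallel lossless $M/M/1$ queues during a time $T$. Alice, at the inputs, assigns fingerprints from a shared codebook, and she may delay packets as long as a warden, Willie, cannot detect it. Bob, at the outputs, must extract the same fingerprints before the two compare their records. Soltani, Goeckel, Towsley, and Houmansadr traced on the order of $T/\log T$ flows by embedding fingerprints chosen in advance. We allow Alice to select the fingerprints after seeing the flows, and we prove that the number of flows that can then be traced, with fixed invisibility and reliability parameters, is $\exp(\Theta(T^{2/3}))$. The construction delays no packet and needs no secret. The converse covers every invisible scheme, including those that process all flows jointly. If Bob may list $\ell\le e^{T-1}$ candidates per flow, the exponent becomes $\Theta(T^{2/3}(1+\log \ell)^{1/3})$. If there are $M$ flows, with $\log M$ between a large multiple of $T^{2/3}$ and a small multiple of $T$, the largest traceable fraction is $\exp(-\Theta(\log^3M/T^2))$. Finally, independent packet loss at any fixed rate reduces the limit for tracing all flows to at most a polynomial in $T$.

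## I. Introduction

Encryption hides what a flow carries, but not when its packets are sent. Two observers at opposite ends of an anonymity network can use these timings to learn which input link is connected to which output link. The number of flows that they can link measures both the reach of traffic analysis and the protection that the network offers.

In passive analysis the observers compare recorded timings [4]. Donoho et al. [5] showed that coarse-scale features of a flow survive bounded delays. Coskun and Memon [6] and Nasr et al. [7] compress flows into short sketches, which are compared by distance. In active analysis one observer changes the timings so that the other can read a mark from the flow alone. Wang and Reeves [8] used such marks to detect stepping stones. Houmansadr and Borisov [9] designed a scalable watermark whose pattern depends on the flow. A fingerprint is a mark long enough to identify its flow. Both ends obtain exactly the same identifier, so matching a flow takes one table lookup.

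Soltani et al. [1], [2] asked how many flows can be fingerprinted in time $T$ without alerting a warden. Their network consists of parallel $M/M/1$ queues. Alice slows each flow slightly to build a backlog, as in [3], and then releases packets according to a secret timing codeword of the kind introduced by Anantharam and Verdú [10]. This traces on the order of $T/\log T$ flows when all flows are marked [1, Theorem 1]. It traces $o(\sqrt M)$ out of a growing number $M$ of flows when only a subset is marked [1, Theorems 2 and 4.2]. These are achievability results, and we know of no published converse for the problem.

In [1], Alice first picks a codeword and then forces the flow to follow it. Tracing does not require this order. It requires only that Alice and Bob end up with the same identifier for the same flow, and with different identifiers for different flows. We therefore let Alice select fingerprints after seeing the flows, from a codebook of any size. Such a fingerprint carries no message fixed in advance, so Bob needs Alice's table of assignments to name the input link. We ask how many flows can be traced in this way, and how much invisible delays help. Our contributions, for Poisson flows of equal rate, are the following.

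- Through lossless parallel $M/M/1$ queues, the number of flows that can all be traced is $\exp(\Theta(T^{2/3}))$. It is attained without touching a packet, and invisible delays can improve only the constant in the exponent. We also find the order of the exponent when Bob makes several lookups per flow (Theorem 1).
- When $\log M$ lies between a large multiple of $T^{2/3}$ and a small multiple of $T$, the number of traceable flows is $M\exp(-\Theta(\log^3M/T^2))$. For subexponential $M$ in this range, this is $M^{1-o(1)}$ (Theorem 2).
- The construction extends to other lossless networks, including adversarial ones with bounded mean-square backlog, where it traces $\exp(\Omega(\sqrt T))$ flows (Theorem 3).
- If packets are lost independently with probability $p$ before the queues, the limit for tracing all flows is at most $T^{O(1/p)}$ (Theorem 4).

The closest mathematical work concerns common randomness without communication. For memoryless finite sources with no common part, Gács and Körner [11] and Witsenhausen [12] showed that reliable agreement at a positive rate is impossible. Bogdanov and Mossel [13] proved that, from bits flipped with probability $\varepsilon$, two parties agree on $k$ uniform bits with probability at most $2^{-k\varepsilon/(1-\varepsilon)}$. A queue behaves differently because it conserves packets. Our construction combines the observation of [5] with the ball partitions of Charikar et al. [14] and Andoni and Indyk [15]. The main work is in the converse, which counts the functions of a Poisson flow that a queue nearly preserves.

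Section II gives the model. Sections III and IV treat the two scenarios, and Section V proves the converse used in both. Section VI considers other networks. Sections VII–IX contain the discussion, future work, and conclusion.

## II. System Model, Definitions, and Metrics

### A. System Model

There are $M$ input links carrying independent Poisson flows $X_1,\dots,X_M$ of rate $\lambda$. We write $X_i(s)$ for the number of packets of flow $i$ in $(0,s]$. Input $i$ is connected to queue and output $\sigma(i)$. The permutation $\sigma$ is uniformly random, independent of everything else, and unknown to Alice and Bob.

Queue $j$ is a first-in first-out exponential server of rate $\mu_j$. It also serves independent Poisson interfering traffic of rate $\lambda_j'\ge0$. This covers both network settings of [1]. We assume that there are constants $\nu$ and $\rho<1$ with
$$\mu_j+\lambda_j'\le\nu,\qquad \lambda+\lambda_j'\le\rho\mu_j\qquad\text{for all }j.$$
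The queues are independent and are in steady state at time $0$. All parties observe the interval $[0,T]$.

Alice and Bob share a codebook, which may be any random object independent of the flows and the network. Alice starts with empty buffers. She may delay packets, but she may not insert, drop, or reorder them, and she does not observe the network. At time $T$ she selects a set $\mathcal F$ of flows and, for each $i\in\mathcal F$, a fingerprint $W_i$ from a countable set. Her delays and selections may depend on all $M$ inputs and on the codebook.

Willie observes the $M$ flows as they leave Alice. He knows the scheme but need not know the codebook.

Bob observes the $M$ flows as they leave the queues. From these and the codebook he produces, for each output, a list of at most $\ell$ fingerprints. The case $\ell=1$ is the usual one, in which he extracts one fingerprint or reports none. Both parties may use private randomness. They do not communicate until Alice's fingerprints and Bob's lists are fixed.

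### B. Definitions

Fix $\epsilon\ge0$ and $\zeta>0$ with $2\epsilon+\zeta<1$. Willie tests $H_0$ (Alice forwards every packet at once) against $H_1$ (Alice runs her scheme). His false alarm and missed detection probabilities are $\mathbb P_{\rm FA}$ and $\mathbb P_{\rm MD}$.

**Definition 1** (Invisibility, as in [1]). A scheme is *invisible* if every test satisfies $(\mathbb P_{\rm FA}+\mathbb P_{\rm MD})/2\ge\frac12-\epsilon$.

**Definition 2** (Tracing). Output $j$ is *linked* to input $i\in\mathcal F$ if $W_i$ is on the list of $j$. The link is *false* if $j\ne\sigma(i)$. Flow $i$ is *traced* if output $\sigma(i)$ is linked to input $i$ and to no other input. We write $R$ for the number of traced flows.

Traced flows necessarily have distinct fingerprints.

**Definition 3** (Number of flows). $M^*(T,\ell)$ is the supremum of those $M$ for which some invisible scheme traces each flow with probability at least $1-\zeta$. For $\ell=1$, $m^*(T,M)$ is the largest $m$ for which some invisible scheme on $M$ flows has $\mathbb P(R\ge m)\ge1-\zeta$.

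Logarithms are natural. Unless stated otherwise, the positive constants $c,C,c_0,C_0,\dots$, the meaning of "large $T$," and all $o(1)$ terms depend only on $\lambda,\nu,\rho,\epsilon,\zeta$.

## III. Scenario 1: All Flows Are Traced

In this scenario every flow must be traced with probability at least $1-\zeta$.

**Theorem 1.** *In the model of Section II, let $T$ be large and $1+\log\ell\le T$. Then*
$$c\,T^{2/3}(1+\log\ell)^{1/3}\le\log M^*(T,\ell)\le C\,T^{2/3}(1+\log\ell)^{1/3}.$$
*In particular, $M^*(T,1)=\exp(\Theta(T^{2/3}))$. Every $M$ up to the lower bound is achieved by a scheme that delays no packet and, with probability $1-o(1)$, creates no false link.*

The upper bound rests on the following result, proved in Section V.

**Proposition 1.** *There is a constant $C_1\ge1$ with the following property. Let $m$ be an integer with $M^{2/3}\le m\le M$, and put $b=1+\log(\ell M/m)$. If $b\le2T$ and $\log m\ge C_1T^{2/3}b^{1/3}$, then every invisible scheme has $\mathbb P(R\ge m)\le2\epsilon+o(1)$ as $T\to\infty$.*

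**Proof of Theorem 1.**

**Construction:** The parameters are an integer $k\le\lambda T$, a number $t\in(0,k/2]$, and a codebook size $n_c$. Divide $[0,T]$ into $k$ windows of length $L=T/k$. For $u=1,\dots,k$, let $e_u$ vanish outside window $u$, and inside it let
$$e_u(s)=\sqrt{2/L}\,\sin\big(\pi(s-(u-1)L)/L\big).$$
The *feature vector* of a flow $X$ is the vector in $\mathbb R^k$ with coordinates
$$\lambda^{-1/2}\int_0^Te_u(s)\,\big(dX(s)-\lambda\,ds\big).$$
We write $\xi$ for the feature vector of a flow at the input and $\eta$ for that of the same flow at the output.

The codebook consists of independent points $U_1,\dots,U_{n_c}$, uniform in the ball of radius $3\sqrt k$ about the origin. Put $r=\sqrt k/5$ and $r'=r(1+t/k)$.

- Alice forwards all packets at once. If $\|\xi\|\le2\sqrt k$, she assigns the smallest index $w$ with $\|U_w-\xi\|\le r$. If $\|\xi\|>2\sqrt k$ or there is no such index, the flow gets no fingerprint.
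- Bob lists the $\ell$ smallest indices $w$ with $\|U_w-\eta\|\le r'$, or all of them if there are fewer.

The next two lemmas are proved in Appendices A and B.

**Lemma 1.** *Let $\xi'$ be an independent copy of $\xi$. There is a constant $\kappa$ such that*
$$\mathbb E\|\xi-\eta\|^2\le\kappa k^3/T^2,\tag{1}$$
$$\mathbb P(\|\xi\|>2\sqrt k)\le1/k,\qquad\mathbb P(\|\xi-\xi'\|\le\sqrt k)\le e^{-k/30},\tag{2}$$
$$\sup_y\mathbb P(\|\xi-y\|\le\sqrt k/2)\le e^{-k/60}.\tag{3}$$

Call a flow *missed* if it has a fingerprint that is not on the list of its own output. Put
$$v=15^{-k},\qquad\alpha=1-(1-v)^{n_c},\qquad\Delta=\Big(\frac{25}t+\frac{200}{t^2}\Big)\mathbb E\|\xi-\eta\|^2.$$

**Lemma 2.** *Given any $\xi$ with $\|\xi\|\le2\sqrt k$, the flow gets a fingerprint with probability $\alpha$. Moreover,*
$$\mathbb P(\text{missed})\le\alpha\Big(\Delta+\min\Big\{\frac{e^t-1}\ell,\;2n_cve^t\Big\}\Big).\tag{4}$$

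**Analysis:** (*Invisibility*) Willie's observations are the same under both hypotheses. This remains true if he knows the codebook.

(*Reliability*) If the output of flow $i$ is linked to an input $i'\neq i$, then $\|\xi_{i'}-\eta_i\|\le r+r'\le\sqrt k/2$. The vectors $\xi_{i'}$ and $\eta_i$ are independent. Hence (3) gives
$$\mathbb P(\text{there is a false link})\le M^2e^{-k/60}\le e^{-k/300}\qquad\text{if }M\le e^{k/150}.\tag{5}$$

Let $b=1+\log\ell$, and choose
$$k=\lfloor c_0T^{2/3}b^{1/3}\rfloor,\qquad t=\zeta b/8,\qquad n_c=\lceil k/v\rceil.$$
By (1), $\Delta\le13000\,\kappa c_0^3/\zeta^2$. Fix $c_0\le\lambda$ so small that $\Delta\le\zeta/4$. The requirement $t\le k/2$ holds when $b\le c_1T$, for a small constant $c_1$. If $b>c_1T$, Bob uses shorter lists, of a size $\ell'$ with $c_1T/2\le1+\log\ell'\le c_1T$. This changes only the constant in the theorem.

Since $b\ge1$,
$$\frac{e^t-1}\ell\le te^{t+1-b}\le\frac\zeta8\,be^{1-7b/8}\le\frac\zeta7.$$
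Also $1-\alpha\le e^{-k}$. By (2), (4), and (5), a given flow fails to be traced with probability at most
$$\frac1k+e^{-k}+\frac\zeta4+\frac\zeta7+e^{-k/300},$$
which is less than $\zeta$ for large $T$.

(*Number of flows*) The scheme works for every $M\le e^{k/150}$. This proves the lower bound.

(*Converse*) Suppose that an invisible scheme traces each flow with probability at least $1-\zeta$. Put $a=(1-\zeta-2\epsilon)/2$ and $m=\lceil aM\rceil$. From $(1-\zeta)M\le\mathbb ER\le aM+M\,\mathbb P(R\ge m)$ we get
$$\mathbb P(R\ge m)\ge2\epsilon+a.\tag{6}$$
Here $1+\log(\ell M/m)\le1+\log\ell+\log(1/a)\le2T$. If $\log M$ exceeds a sufficiently large multiple of $T^{2/3}(1+\log\ell)^{1/3}$, then Proposition 1 applies and contradicts (6). ∎

## IV. Scenario 2: A Subset of the Flows Is Traced

We now take more flows than Theorem 1 allows, with $\ell=1$. Alice fingerprints only those flows that happen to lie close to a codeword. Bob sees flows with and without fingerprints and is not told which are which.

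**Theorem 2.** *In the model of Section II, there are constants $c,C$ such that, for large $T$ and $CT^{2/3}\le\log M\le cT$,*
$$c\,\frac{\log^3M}{T^2}\le\log\frac M{m^*(T,M)}\le C\,\frac{\log^3M}{T^2}.$$
*The scheme that gives the right-hand inequality delays no packet and, with probability $1-o(1)$, creates no false link.*

**Proof.**

**Construction:** Use the scheme of Section III with a sparse codebook:
$$k=\lceil150\log M\rceil,\qquad t=C_0k^3/T^2,\qquad n_c=\Big\lfloor\frac{\zeta e^{-t}}{40v}\Big\rfloor,$$
where $C_0=\max\{1,4500\kappa/\zeta\}$. If $C\ge1$ and $c$ is small enough, then $1\le t\le k/1000$ and $k\le\lambda T$.

**Analysis:** (*Invisibility*) No packet is delayed.

(*Reliability*) The bound (5) on false links applies. By (1), $\Delta\le225\kappa/C_0\le\zeta/20$. Also $2n_cve^t\le\zeta/20$. By (4), the expected number of missed flows is at most $M\alpha\zeta/10$. So at most $M\alpha/4$ flows are missed, except with probability $2\zeta/5$.

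(*Number of flows*) For large $T$ we have $\alpha\ge n_cv/2\ge\zeta e^{-t}/160$. Since $t\le k/1000$, it follows that $M\alpha\to\infty$. By (2) and Lemma 2, $\mathbb E|\mathcal F|\ge M\alpha(1-1/k)$.

Consider two flows whose feature vectors have norm at most $2\sqrt k$. If their balls of radius $r$ are disjoint, then neither ball contains a codeword with probability $(1-2v)^{n_c}\le(1-\alpha)^2$. Hence both flows are fingerprinted with probability at most $\alpha^2$. By (3), the balls of two flows meet with probability at most $e^{-k/60}$. Therefore
$$\operatorname{Var}|\mathcal F|\le M\alpha+M^2e^{-k/60}\le M\alpha+1,$$
and $|\mathcal F|\ge3M\alpha/4$ with probability $1-o(1)$. It follows that $R\ge M\alpha/2$ with probability at least $1-\zeta$. Thus
$$\log(M/m^*)\le t+\log(320/\zeta)=O(\log^3M/T^2).$$

(*Converse*) Put $x=\log^3M/T^2$ and $m=\lceil Me^{-c_2x}\rceil$, where $c_2$ satisfies $C_1(2c_2)^{1/3}=2/3$. Since $x\le c^2\log M$, we have $m\ge M^{2/3}$ for small $c$. Since $x\ge C^3$, for large $C$ we have
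$$b=1+\log(M/m)\le2c_2x\le2T.$$
Then $C_1T^{2/3}b^{1/3}\le\frac23\log M\le\log m$. Proposition 1 gives $\mathbb P(R\ge m)\le2\epsilon+o(1)<1-\zeta$. Hence $m^*\le Me^{-c_2x}$. ∎

## V. Converse for All Invisible Schemes

We reduce an arbitrary scheme to a problem of exact agreement without delays. We then bound the probability of agreement by a count of eigenvalues.

### A. From invisible schemes to agreement

Drive each queue by its own Poisson clock of rate $\nu$. Each *tick* of queue $j$ is, independently, a service opportunity with probability $\mu_j/\nu$, an interfering arrival with probability $\lambda_j'/\nu$, and otherwise has no effect. At a service opportunity the first packet in the queue, if there is one, departs. The output is determined by the initial state, the ticks, their types, and the number of packets that Alice has released by each tick.

Let $X$ be a Poisson flow and $S$ an independent set of ticks. The ticks cut $[0,T]$ into *cells*. The *view* $V$ consists of $S$ and the number of packets of $X$ in each cell. Let $(\mathbf X,\mathbf V)$ consist of $m$ independent such pairs, and define
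$$\mathcal A_m=\sup\mathbb P(F=G\in\mathcal W).$$
The supremum is over countable sets $\mathcal W$, functions $F$ of $\mathbf X$, and functions $G$ of $\mathbf V$ and independent randomness, subject to $\mathbb P(G=w)\le1/m!$ for all $w\in\mathcal W$.

**Lemma 3.** *Let $M\ge T^{100}$, $M^{2/3}\le m\le M$, and $b=1+\log(\ell M/m)$. For large $T$, every invisible scheme satisfies*
$$\mathbb P(R\ge m)\le2\epsilon+o(1)+e^{(b+1)m}\mathcal A_m.$$

**Proof.** We treat Alice's delays as a short message and let Bob guess it. Removing communication in this way is standard in agreement problems; see [16].

*Step 1: the backlog is small.* Let $B_i(s)$ be the number of packets of flow $i$ that Alice holds at time $s$, and let $\bar B=\sum_i\int_0^TB_i(s)\,ds$. Willie uses an integrated form of the counting test of [3]. The variable $\Sigma=\sum_i\int_0^TX_i(s)\,ds$ has variance $M\lambda T^3/3$. Since $M\ge T^{100}$, Chebyshev's inequality gives
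$$\mathbb P\big(|\Sigma-\mathbb E\Sigma|>M^{0.55}/2\big)=o(1).$$
The same statistic, computed on the flows that Willie sees, equals $\Sigma$ under $H_0$ and $\Sigma-\bar B$ under $H_1$. Let him raise an alarm when it is below $\mathbb E\Sigma-M^{0.55}/2$. Then $\mathbb P_{\rm FA}=o(1)$ and $1-\mathbb P_{\rm MD}\ge\mathbb P(\bar B>M^{0.55})-o(1)$. Invisibility implies
$$\mathbb P(\bar B>M^{0.55})\le2\epsilon+o(1).$$

List all ticks, first by queue and then by time. Let $\omega$ be the sequence that records, for each tick, Alice's backlog at that time on the flow feeding that queue. Extend it by zeros. The ticks are independent of Alice's actions, so given those actions the sum of the entries of $\omega$ has mean $\nu\bar B$.

Thus, outside an event of probability $2\epsilon+o(1)$, there are at most $2\nu MT$ ticks and the entries of $\omega$ sum to at most $M^{0.6}$. In that case $\omega$ belongs to a fixed set $\Omega$ with
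$$|\Omega|\le(2\nu MT+1)^{M^{0.6}}\le\exp(M^{2/3})\le e^m.$$

*Step 2: guessing.* A *guess* consists of a set $J$ of $m$ inputs, a sequence in $\Omega$, and $m$ list positions. The number of guesses is at most
$$\binom Mm e^m\ell^m\le e^{(b+1)m}.$$

Fix a guess. From the views of the undelayed inputs, subtract the guessed backlogs to get the number of packets released by each tick. Run the queues with these numbers and apply Bob's decoder. Take the outputs in $\sigma(J)$ in increasing order, and read their lists at the guessed positions. Call the results $\hat W_j$, $j\in\sigma(J)$. A blank symbol is used wherever a step or a fingerprint is undefined. Put
$$F=(W_i)_{i\in J},\qquad G=(\hat W_{\sigma(i)})_{i\in J},$$
and let $\mathcal W$ be the set of vectors of $m$ distinct nonblank fingerprints. If $R\ge m$ and $\omega\in\Omega$, then $F=G\in\mathcal W$ for some guess.

*Step 3: one guess.* Condition on the following:

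- the codebook and all private randomness;
- the routes, inputs, and ticks of the flows outside $J$;
- the initial state and the sequence of tick types of every queue.

The set $\sigma(J)$ is then fixed, and $\sigma|_J$ is a uniform bijection onto it. The pairs $(X_i,V_i)$, $i\in J$, are i.i.d. and independent of $\sigma|_J$. Moreover, $F$ is a function of these inputs, and $G$ is a function of these views and of $\sigma|_J$.

By exchangeability, the same views indexed by output are also independent of $\sigma|_J$. They determine $(\hat W_j)_{j\in\sigma(J)}$. Given these values, at most one bijection turns them into a specified $w\in\mathcal W$. Hence $\mathbb P(G=w)\le1/m!$, and so $\mathbb P(F=G\in\mathcal W)\le\mathcal A_m$. A union bound over the guesses completes the proof. ∎

### B. From agreement to eigenvalues

Define the positive contraction $K$ on $L^2(X)$ by
$$\langle f,Kg\rangle=\mathbb E\big[\mathbb E[f\mid V]\,\mathbb E[g\mid V]\big].$$
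The corresponding operator for $m$ independent flows is $K^{\otimes m}$. The next lemma is in the spirit of the easy direction of the higher-order Cheeger inequality [17].

**Lemma 4.** *Let $\mathcal E$ be an event determined by $\mathbf X$, and let $\theta\in(0,1)$. Suppose that $K^{\otimes m}$ preserves the space of functions supported on $\mathcal E$, is compact on that space, and has $D$ eigenvalues above $\theta$ there, counted with multiplicity. Then*
$$\mathcal A_m\le\mathbb P(\mathcal E^c)+\sqrt\theta+D/\sqrt{m!}.$$

**Proof.** For $w\in\mathcal W$, let $f_w=\mathbf 1\{\mathcal E,F=w\}$ and $g_w=\mathbf 1\{G=w\}$. Let $\phi_1,\dots,\phi_D$ be orthonormal eigenvectors for the eigenvalues above $\theta$. Write $f_w=f_w'+f_w''$, where $f_w'$ is the projection onto their span. Then
$$\mathbb E[f_w''g_w]=\mathbb E\big[\mathbb E[f_w''\mid\mathbf V]\,g_w\big]\le\sqrt\theta\,\|f_w\|\,\|g_w\|.$$
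By Cauchy–Schwarz, these terms sum to at most $\sqrt\theta$. The remaining part is
$$\sum_w\mathbb E[f_w'g_w]=\sum_{j=1}^D\sum_w\mathbb E[f_w\phi_j]\,\mathbb E[g_w\phi_j].$$
For each $j$,
$$\sum_w\mathbb E[g_w\phi_j]^2\le\sum_w\mathbb E[g_w]\,\mathbb E[g_w\phi_j^2]\le1/m!,$$
and in the same way $\sum_w\mathbb E[f_w\phi_j]^2\le1$. So each $j$ contributes at most $1/\sqrt{m!}$. ∎

### C. Counting eigenvalues

Consider one flow on an interval of arbitrary length $\tau$. The space $L^2(X)$ is the orthogonal sum of the spaces $\mathcal H_n$ of functions supported on the event of exactly $n$ packets. We identify $\mathcal H_n$ with the symmetric functions of $n$ independent uniform points.

Let $\Pi_S$ be the orthogonal projection in $L^2[0,\tau]$ that averages a function over each cell. Given the view, the packets are independent and uniform in their cells. Hence $K$ acts on $\mathcal H_n$ as
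$$K_n=\mathbb E\,\Pi_S^{\otimes n}.$$
For $z\in(0,1)$ and $\beta\ge1$, put
$$Z_z(\tau,\beta)=\sum_{n\ge0}z^n\operatorname{Tr}K_n^\beta.$$
The rank of $\Pi_S^{\otimes n}$ on $\mathcal H_n$ is $\binom{n+|S|}n$. Thus each $K_n$ has finite trace, and
$$Z_z(\tau,1)=\mathbb E(1-z)^{-|S|-1}=\frac1{1-z}\exp\Big(\frac{\nu\tau z}{1-z}\Big).\tag{7}$$

Adding a tick at a fixed point makes the view more informative, so it increases $K$ in the operator order. The new operator is the tensor product of the operators of the two subintervals. Both operators preserve the total packet count. The min–max principle on each $\mathcal H_n$ therefore gives
$$Z_z(\tau+\tau',\beta)\le Z_z(\tau,\beta)\,Z_z(\tau',\beta).\tag{8}$$

The exponent $2/3$ comes from the next lemma, proved in Appendix C.

**Lemma 5.** *Let $\delta=e^{-2\nu}/4$. For all $\tau>0$ and $n\ge0$, the operator $K_n$ has at most $\exp(3\tau^{2/3}+6)$ eigenvalues above $1-\delta$.*

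This controls only eigenvalues near one. Repeated halving of the interval extends the control to the whole spectrum.

**Lemma 6.** *Let $\tau\ge1$ and $z=1-1/(2\tau)$. There is $\beta$ with $1\le\beta\le C\tau^{2/3}$ and $\log Z_z(\tau,\beta)\le C\tau^{2/3}$.*

**Proof.** Keep $z$ fixed. Put $\tau_j=2^{-j}\tau$ and $a_j=3\tau_j^{2/3}+6+\log(2\tau)$. Let $j^*$ be the least $j\ge0$ with $\nu\tau_j\le1-z$, so that $j^*=O(\log(2\tau))$. Define
$$\beta_{j^*}=1,\qquad\beta_j=\beta_{j+1}+(a_j+\log4)/\delta\quad(0\le j<j^*).$$
We show by downward induction that $Z_z(\tau_j,\beta_j)\le2e^{a_j}$.

For $j=j^*$ this follows from (7). For $j<j^*$, the eigenvalues above $1-\delta$ contribute at most $e^{a_j}$, by Lemma 5 and $\sum_nz^n=2\tau$. Every other eigenvalue $x$ satisfies $x^{\beta_j}\le\frac14e^{-a_j}x^{\beta_{j+1}}$. By (8) and the induction hypothesis,
$$Z_z(\tau_j,\beta_j)\le e^{a_j}+\tfrac14e^{-a_j}Z_z(\tau_{j+1},\beta_{j+1})^2\le e^{a_j}+e^{2a_{j+1}-a_j}\le2e^{a_j}.$$
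Finally, $a_0=O(\tau^{2/3})$ and $\beta_0=O(\tau^{2/3}+\log^2(2\tau))=O(\tau^{2/3})$. Take $\beta=\beta_0$. ∎

### D. Proof of Proposition 1

Let $h=\lceil b/4\rceil$. For large $T$ we have $h\le\min\{b,T\}$ and $b+1\le5h$. Put $\tau=T/h$, and take $z$ and $\beta$ from Lemma 6.

Let $\mathcal E$ be the event that the $m$ flows contain at most $n_0=(2\lambda+6)mT$ packets in total. A Chernoff bound gives
$$\mathbb P(\mathcal E^c)\le e^{(e-1)\lambda mT-n_0}\le e^{-6hm}.$$
Apply Lemma 4 with $\theta=e^{-12hm}$. Each eigenvalue counted by $D$ contributes at least $z^{n_0}\theta^\beta$ to $Z_z(T,\beta)^m$. By (8),
$$D\le z^{-n_0}\,\theta^{-\beta}\,Z_z(\tau,\beta)^{hm}.$$
Since $z^{-1}\le e^{1/\tau}$, Lemma 6 gives
$$\log D\le(2\lambda+6)hm+12hm\beta+Chm\tau^{2/3}=O(mT^{2/3}h^{1/3}).$$
Now use $m!\ge(m/e)^m$ and $h\le T^{2/3}h^{1/3}$. For a large enough $C_1$, the assumption $\log m\ge C_1T^{2/3}b^{1/3}$ implies $D/\sqrt{m!}\le e^{-6hm}$. Hence $\mathcal A_m\le3e^{-6hm}$.

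Since $M\ge m\ge e^{T^{2/3}}\ge T^{100}$ for large $T$, Lemma 3 applies and gives
$$\mathbb P(R\ge m)\le2\epsilon+o(1)+3e^{-hm}.\qquad∎$$

## VI. Extension to Other Networks

### A. General lossless networks

Replace the queues by any network that delivers flow $i$ to output $\sigma(i)$, neither loses nor creates packets, and operates independently of the codebook. It may reorder packets and couple the flows. Let $Q_i(s)$ be the number of packets of flow $i$ inside the network at time $s$ when Alice delays nothing.

**Theorem 3.** *Let the inputs be as in Section II, let $T$ be large, and let $b=1+\log\ell\le T$. Constants may also depend on $\Gamma$.*

*(a) If each $Q_i$ is wide-sense stationary, with an autocovariance $\gamma_i$ that satisfies $\int_{\mathbb R}|\gamma_i|\le\Gamma$, then $\log M^*(T,\ell)\ge cT^{2/3}b^{1/3}$.*

*(b) If $\mathbb EQ_i(s)^2\le\Gamma$ for all $i$ and $s$, then $\log M^*(T,\ell)\ge c\sqrt{Tb}$.*

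Part (b) allows an adversary who knows the scheme and all the inputs, but not the codebook, to choose the network delays.

**Proof.** Use the construction of Theorem 1. In case (a), the proof of (1) applies unchanged. In case (b), apply Cauchy–Schwarz to (9) in Appendix A on each window. This gives
$$\mathbb E\|\xi-\eta\|^2\le\frac{\pi^2}{\lambda L^2}\int_0^T\mathbb EQ_i(s)^2\,ds\le\frac{\pi^2\Gamma k^2}{\lambda T}.$$
So $k=\lfloor c_0\sqrt{Tb}\rfloor$, with $c_0$ small, again gives $\Delta\le\zeta/4$.

Only (5) used the independence of the queues, and we replace it as follows. Except with probability $\Delta$, flow $i$ has $\|\xi_i-\eta_i\|^2\le t/25\le k/4$. A false link from its output then forces $\|\xi_i-\xi_{i'}\|\le\sqrt k$ for some $i'\ne i$. By (2), this has probability at most $Me^{-k/30}$. For $M\le e^{k/150}$, each flow therefore fails with probability at most $\zeta/2+\zeta/7+o(1)$. ∎

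### B. Networks that lose packets

Return to the queues of Section II. Suppose that each packet, after passing Willie and before entering its queue, is lost independently with probability $p\in(0,1)$. Alice does not observe the losses.

**Theorem 4.** *With these losses, $M^*(T,1)\le T^{C/p}$ for large $T$, where $C$ does not depend on $p$.*

**Proof.** Decide in advance which input packets will survive. Let the view and the sequence $\omega$ count only those packets. This can only decrease the entries of $\omega$, so Lemma 3 holds with the new view. Let $\tilde K$ be the operator of this view.

For bounded $\psi$, put $f_\psi=e^{-\lambda\int\psi}\prod_{x\in X}(1+\psi(x))$. The Fock space representation of the Poisson process [18, Ch. 18] says that the map
$$f_\psi\mapsto\big(\sqrt{\lambda^n/n!}\;\psi^{\otimes n}\big)_{n\ge0}$$
extends to a unitary map from $L^2(X)$ onto $\bigoplus_nL^2_{\rm sym}([0,T]^n)$. Lost and surviving packets form independent Poisson processes, so
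$$\mathbb E[f_\psi\mid V]=e^{-(1-p)\lambda\int\psi}\prod_{x\text{ survives}}\big(1+\Pi_S\psi(x)\big).$$
It follows that
$$\langle f_\psi,\tilde Kf_{\psi'}\rangle=\mathbb E\exp\big((1-p)\lambda\langle\psi,\Pi_S\psi'\rangle\big).$$
Expanding the exponential shows that $\tilde K$ is unitarily equivalent to $\bigoplus_n(1-p)^nK_n$.

Take $\beta=\lceil(\log T)/p\rceil$ and $z=(1-p)^\beta\le1/T$. By (7),
$$\operatorname{Tr}\tilde K^\beta=Z_z(T,\beta)\le Z_z(T,1)\le2e^{2\nu}.$$
Let $m=\lceil aM\rceil$ as in (6), so that $b=1+\log(M/m)$ is bounded. Apply Lemma 4 with $\mathcal E$ the whole space and $\theta=e^{-2(b+2)m}$. Then
$$D\le\theta^{-\beta}(2e^{2\nu})^m=e^{O(\beta m)}.$$
If $M>T^{C/p}$ with $C$ large, then $M\ge T^{100}$ and $\mathcal A_m\le2e^{-(b+2)m}$. Lemma 3 now contradicts (6). ∎

## VII. Discussion

### A. Source of the exponent

A queue changes a smooth, unit-variance feature of a window of length $L$ by about $1/L$. With $k=T/L$ windows, the feature vector moves by about $k^{3/2}/T$. The ball partition tolerates a movement of constant length in any dimension, so it allows $k$ of order $T^{2/3}$.

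In the converse, the slow modes of a flow have frequencies $j/T$ and decay at rates of order $j^2/T^2$. The products of modes that survive the queue correspond to ways of writing integers up to about $T^2$ as sums of squares. There are $\exp(O(T^{2/3}))$ of these.

### B. What is being compared

Our lower bounds use Alice's freedom to select fingerprints after seeing the flows. They do not apply when a fingerprint must carry prescribed information, such as the name of the input link. Our upper bounds cover that case too, and so they cover the equal-rate schemes of [1] that mark all flows.

Observers who exchange timing records and compare them by distance are outside our model. The list size measures the cost of replacing such comparisons by exact lookups. For $\log M$ between a large multiple of $T^{2/3}$ and a small multiple of $T$, Theorem 1 shows that $M^{\Theta((\log M/T)^2)}$ lookups per flow are necessary and sufficient.

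### C. Codebook and computation

At the largest $M$ achieved in Theorem 1, the codebook has size $e^{O(k)}=M^{O(1)}$, so fingerprints have $O(\log M)$ bits. Searching this codebook is expensive.

A much cheaper rule traces $\exp(\Omega(\sqrt T))$ flows through the queues of Section II. Alice and Bob share independent uniform variables $\vartheta_u\in[0,1]$. They use the fingerprints $(\lfloor2\xi_u+\vartheta_u\rfloor)_u$ and $(\lfloor2\eta_u+\vartheta_u\rfloor)_u$. By (1), these differ with probability at most $2\mathbb E\|\xi-\eta\|_1\le2\sqrt\kappa\,k^2/T$. Equal fingerprints imply distance at most $\sqrt k/2$, so (5) still holds. It suffices to take $k$ to be a small multiple of $\sqrt T$.

## VIII. Future Work

Our bounds match in the order of the exponent, but they do not determine its constant or its dependence on $\zeta$. We do not know whether the exponent $2/3$ can be reached with computation polynomial in $T$ per flow. We have not proved a converse to Theorem 3(b) or a lower bound matching Theorem 4. The converse for non-exponential service times and the case of non-Poisson flows are also open.

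## IX. Conclusion

We have studied invisible tracing of equal-rate Poisson flows through lossless parallel $M/M/1$ queues when fingerprints may be selected after the flows are observed. In time $T$, the number of flows that can all be traced is $\exp(\Theta(T^{2/3}))$. The natural timings of the flows already achieve this, so a warden who looks for altered timings cannot prevent it. Invisible delays do not improve the order of the exponent. Independent packet loss at any fixed rate lowers the limit to at most a polynomial in $T$.

## Appendix

### A. Proof of Lemma 1

Let $Q(s)$ be the number of packets of the flow in its queue. The input count minus the output count at time $s$ is $Q(s)-Q(0)$. Since $e_u$ vanishes at both ends of its window, integration by parts gives
$$\xi_u-\eta_u=-\lambda^{-1/2}\int e_u'(s)Q(s)\,ds.\tag{9}$$
Here $\int e_u'=0$ and $\int(e_u')^2=\pi^2/L^2$. The process $Q$ is stationary; let $\gamma$ be its autocovariance. Then (9) has mean zero, and by Young's inequality its variance is at most $\pi^2\|\gamma\|_1/(\lambda L^2)$. Summing over $u$ proves (1), provided $\|\gamma\|_1$ is bounded uniformly over the queues.

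To bound it, run a second copy $\tilde Q$ from an empty queue at time $0$, with the same arrivals and service opportunities. This copy is independent of $Q(0)$. It agrees with $Q$ from the first time $T_e$ at which the original queue is empty. Let $\bar Q$ be the total length of the original queue. It is geometric with parameter at most $\rho$, and $|Q-\tilde Q|\le\bar Q$. For $s\ge0$, Hölder's inequality gives
$$|\gamma(s)|=\big|\operatorname{Cov}\big(Q(0),Q(s)-\tilde Q(s)\big)\big|\le\|\bar Q(0)\|_2\,\|\bar Q(s)\|_4\,\mathbb P(T_e>s)^{1/4}.$$
If $T_e>s$, then $\bar Q(0)$ plus the number of arrivals by time $s$ exceeds the number of service opportunities by time $s$. A Chernoff bound with base $\rho^{-1/2}$ gives
$$\mathbb P(T_e>s)\le(1-\sqrt\rho)^{-1}\exp\big(-\mu_j(1-\sqrt\rho)^2s\big).$$
Since $\mu_j\ge\lambda$, the norm $\|\gamma\|_1$ is uniformly bounded.

The coordinates $\xi_u$ are independent. They have mean $0$, variance $1$, and fourth cumulant $\lambda^{-1}\int e_u^4=3/(2\lambda L)\le3/2$. Thus $\|\xi\|^2$ has mean $k$ and variance at most $7k/2$. Chebyshev's inequality gives the first part of (2).

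The variable $(\xi_u-\xi_u')^2$ has mean $2$ and second moment at most $15$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get, for every $s>0$,
$$\mathbb P(\|\xi-\xi'\|^2\le k)\le e^{sk}\big(1-2s+\tfrac{15}2s^2\big)^k\le e^{-k(s-15s^2/2)}.$$
Taking $s=1/15$ gives the second part of (2). Finally, (3) follows from
$$\mathbb P(\|\xi-y\|\le\sqrt k/2)^2\le\mathbb P(\|\xi-\xi'\|\le\sqrt k).\qquad∎$$

### B. Proof of Lemma 2

Condition on $\xi$ and $\eta$, with $\|\xi\|\le2\sqrt k$, and put $d=\|\xi-\eta\|$. Let $\mathcal B$ be the ball of radius $r$ about $\xi$, and let $\mathcal B'$ be the ball of radius $r'$ about $\eta$. The ball $\mathcal B$ lies inside the codebook ball and fills a fraction $v$ of it. This proves the first claim.

Suppose that $d^2\le t/25$ and that the flow has fingerprint $W$. Then $U_W$ is uniform in $\mathcal B$. Since $r'^2\ge r^2+2t/25$, the event $U_W\notin\mathcal B'$ requires $\langle U_W-\xi,\xi-\eta\rangle>t/50$. This inner product has mean zero and variance at most $r^2d^2/k=d^2/25$. Hence
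$$\chi:=\frac{|\mathcal B\setminus\mathcal B'|}{|\mathcal B|}\le\frac{100d^2}{t^2},$$
$$\chi':=\frac{|\mathcal B'\setminus\mathcal B|}{|\mathcal B|}=(1+t/k)^k-1+\chi\le e^t-1+\chi\le e^t.$$

Given $W$, each earlier codeword lies in $\mathcal B'$ with probability at most $v\chi'/(1-v)$. The conditional mean of $W-1$ is at most $\min\{(1-v)/v,\,n_c\}$. The flow is missed only if $U_W\notin\mathcal B'$ or at least $\ell$ earlier codewords lie in $\mathcal B'$. By Markov's inequality, this has conditional probability at most
$$\chi+\min\{\chi'/\ell,\;2n_cv\chi'\}\le\frac{200d^2}{t^2}+\min\Big\{\frac{e^t-1}\ell,\;2n_cve^t\Big\}.$$
If $d^2>t/25$, bound the conditional probability by $25d^2/t$ instead. Multiplying by $\alpha$ and averaging over $\xi$ and $\eta$ proves (4). ∎

### C. Proof of Lemma 5

The case $n=0$ is trivial, so let $n\ge1$. Divide the interval into $q=\max\{2,\lceil\tau\rceil\}$ equal slots, each of length at most one. For $1\le j<q$, let $H_j$ be the orthogonal projection in $L^2[0,\tau]$ onto the functions that are supported on slots $j$ and $j+1$ and have integral zero. Put $A=\sum_jH_j$.

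*Step 1: a random projection.* Choose a parity with a fair coin. Let $H$ be the sum of $H_j$ over those $j$ of the chosen parity for which slots $j$ and $j+1$ contain no tick. These pairs of slots are disjoint, so $H$ is an orthogonal projection. Each pair lies within one cell, so $H\Pi_S=0$. Also
$$H\preceq A,\qquad\mathbb EH=p_0A,\qquad\text{where }p_0=\tfrac12e^{-2\nu\tau/q}\ge2\delta.$$

*Step 2: comparison of operators.* Let a superscript $(u)$ denote action on the $u$th variable. On $\mathcal H_n$ define
$$N_H=\sum_{u=1}^nH^{(u)},\qquad N=\sum_{u=1}^nA^{(u)}.$$
Then $\mathbb EN_H=p_0N$. Since $H^2=H$ and $H\preceq A$,
$$N_H^2=N_H+\sum_{u\ne u'}H^{(u)}H^{(u')}\preceq N_H+\sum_{u\ne u'}H^{(u)}A^{(u')}.$$
Taking expectations gives $\mathbb EN_H^2\preceq p_0(N+N^2)$.

The range of $N_H$ is orthogonal to that of $\Pi_S^{\otimes n}$. Therefore, for all $f,g\in\mathcal H_n$,
$$\|(I-\Pi_S^{\otimes n})f\|^2\ge2\langle f,N_Hg\rangle-\|N_Hg\|^2.$$
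Choose $g=(I+N)^{-1}f$ and take expectations. This yields
$$I-K_n\succeq p_0\,N(I+N)^{-1}.$$
Thus $\langle f,K_nf\rangle\le(1-\delta)\|f\|^2$ on the spectral subspace where $N\ge1$. By the min–max principle, the number of eigenvalues of $K_n$ above $1-\delta$ is at most the number of eigenvalues of $N$ below one.

*Step 3: the spectrum of $N$.* The functions with integral zero on every slot form an invariant subspace of $A$, on which its eigenvalues are $1$ or $2$. The orthogonal complement consists of the functions that are constant on slots. There $A$ is one half of the Laplacian of the path on $q$ vertices, with eigenvalues
$$1-\cos(\pi j/q)\ge2j^2/q^2,\qquad j=0,\dots,q-1.$$

Symmetrized products of $n$ eigenvectors of $A$ form an eigenbasis of $N$, and the eigenvalues add. A product with eigenvalue below one can use only the slot-constant eigenvectors. Suppose that it uses the $j$th of them $n_j$ times. Then $\sum_{j\ge1}2n_jj^2/q^2<1$, and the multiplicity of the constant eigenvector is determined by $n$. For any $s>0$, the number of such choices is at most
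$$e^s\prod_{j\ge1}\big(1-e^{-2sj^2/q^2}\big)^{-1}\le\exp\Big(s+\frac q{\sqrt{2s}}\int_0^\infty-\log(1-e^{-x^2})\,dx\Big).$$
The integral equals $\frac{\sqrt\pi}2\sum_{i\ge1}i^{-3/2}<2.4$. Taking $s=q^{2/3}$ bounds the count by $\exp(3q^{2/3})$. Since $q\le\tau+2$, this is at most $\exp(3\tau^{2/3}+6)$. ∎
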